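\documentclass[12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{xspace}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\DeclareMathOperator{\lcm}{lcm}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\NN}{\mathbb{Z}_+}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FCMJ}{\textrm{FCMJ}\xspace}

\begin{document}

\title{{\LARGE\bfseries Cyclic maintenance with a fixed number of components is equivalent to factoring on average}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Schulz and Telha proved that scheduling frequency-constrained maintenance jobs with integer cycle times is integer-factorization hard in the worst case. We prove that, for any fixed number $k\geq2$ of components and cycle limits drawn uniformly from $\{1,\dots,2^n\}$, the problem is equivalent to factoring random integers. With a factoring oracle, and in time polynomial in $n$ and $1/\delta$, one can compute a list of schedules that, with probability at least $1-\delta$, contains an exact optimum for every monotone submodular setup cost. Random instances can therefore be solved in quantum polynomial time. In contrast, for explicit costs on two components, every classical polynomial-time algorithm fails on almost all cycle limits, provided that products of two random primes of polynomially related lengths are hard to factor.
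\end{abstract}

\maketitle

In the Frequency-Constrained Maintenance Jobs problem (\FCMJ), every component of a machine is serviced at the multiples of an integer cycle time, which may not exceed a given limit. Components that are serviced together share the cost of opening the modules that contain them. Shortening a cycle pays off if it makes enough services coincide. The model goes back to van Dijkhuizen and van Harten~\cite{DH}. Levi et al.~\cite{Levi} replaced the hierarchy of modules by a general submodular setup cost.

Schulz and Telha~\cite{ST23} showed that an efficient exact algorithm for \FCMJ would factor integers, even if it only handles two components. This leaves open whether factoring is the right measure of the difficulty of the problem. On the one hand, their reduction uses the special cycle limits $M$ and $M-2$, so typical instances might be easy. On the other hand, typical instances might be much harder than factoring. An optimal schedule depends on the common divisors of unknown integers near the cycle limits, and there can be exponentially many such integers to consider.

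We prove that factoring is the right measure when the number of components is fixed and the cycle limits are uniformly random. Our main result is an exact algorithm that uses a factoring oracle and succeeds on almost all cycle limits, for all monotone submodular costs at once. Conversely, solving random two-component instances requires factoring random integers. Under a factoring assumption, this gives a superpolynomial quantum speedup for the exact solution of an existing scheduling model, on random instances in which nothing is planted.

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} defines average-case solvability, states the results, and compares them with earlier work. The algorithm is in Section~\ref{sec:alg} and the hardness proofs are in Section~\ref{sec:hard}.

\section{The \FCMJ model with random cycle limits}\label{sec:model}

Write $[k]=\{1,\dots,k\}$, and let $\NN$ denote the positive integers. There are $k$ components, and component $c$ has a cycle limit $f_c\in\NN$. A \emph{schedule} is a vector $q\in\NN^k$ of cycle times. It is feasible if $q\leq f$. In period $t$ it maintains the set $S_t(q)=\{c: q_c\mid t\}$.

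A \emph{cost function} is a monotone submodular function $K$ on the subsets of $[k]$ with $K(\emptyset)=0$. We want a feasible schedule that minimizes the cost rate
\[
U(q)=\lim_{X\to\infty}\frac1X\sum_{t=1}^X K(S_t(q))
=\sum_{S\subseteq S'\subseteq[k]}\frac{(-1)^{\abs{S'\setminus S}}K(S)}{\lcm(q_{S'})}.
\]
Here $\lcm(q_S)$ is the least common multiple of the $q_c$ with $c\in S$, and $\lcm(q_\emptyset)=1$. When $K$ is part of the input, it is given as a table of rationals. For fixed $k$, the cost rate can then be evaluated in polynomial time.

In \FCMJ, the components are the leaves of a rooted tree whose inner nodes are modules. Every node $v$ has a setup cost $K_v\geq0$, and $K(S)$ is the total cost of the nodes on the paths from the root to $S$. This is a cost function in the above sense, and it gives the formulation of~\cite{ST23}. Levi et al.~\cite{Levi} give constant-factor approximation algorithms for submodular costs, in a model that also admits non-cyclic schedules. As in~\cite{ST23}, we optimize over cyclic schedules with integer cycle times only.

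Throughout, $n\geq 2$, $F=2^n$, and the vector $f$ is uniformly distributed on $[F]^k$. The costs are not random.

\section{Equivalence to integer factorization}\label{sec:results}

A factoring oracle returns the prime factorization of any integer submitted to it. Our main theorem says that the cycle limits alone usually determine a short list of candidate optima, and that this oracle suffices to find the list.

\begin{theorem}\label{thm:list}
Fix $k$. There is a deterministic algorithm with a factoring oracle that, given $n$, $\delta\in(0,1)$ and $f\in[2^n]^k$, outputs a list of feasible schedules in time polynomial in $n$ and $1/\delta$. For all but at most a $\delta$ fraction of the vectors $f$, the list contains an optimal schedule for every cost function $K$.
\end{theorem}

In particular, the costs may differ by arbitrary factors, and they may be chosen by an adversary who has seen $f$. Shor's algorithm~\cite{Shor} can replace the oracle, so a quantum computer finds an optimum with probability at least $1-\delta$ in time polynomial in the input size and $1/\delta$.

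The theorem also covers smoothed instances in the spirit of~\cite{SpT,BV}. If no vector $f$ has probability greater than $\phi/F^k$, it suffices to replace $\delta$ by $\delta/\phi$. For example, an adversary may choose $k$ intervals of $[F]$, each of length at least $F/n^{10}$, from which the cycle limits are then drawn uniformly and independently.

To state the converse, we use heuristic schemes (see~\cite{BT}). A \emph{heuristic scheme} is a classical randomized algorithm that receives $n$, $\delta$ and an instance, and runs in time polynomial in $n$, $1/\delta$ and the size of the instance. It must be correct with probability at least $1-\delta$ over its own coins and the random part of the instance. For factoring, the instance is a uniform element of $[2^n]$. For maintenance, the random part is $f$, and the guarantee must hold for each choice of costs.

\begin{theorem}\label{thm:equiv}
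For every fixed $k\geq2$, either all or none of the following problems have a heuristic scheme:
\begin{enumerate}
\item[(i)] integer factorization;
\item[(ii)] minimizing $U$ with $k$ components and an arbitrary cost function;
\item[(iii)] \FCMJ with two components in one module.
\end{enumerate}
\end{theorem}

Products of two $b$-bit primes form an $\Omega(1/b^2)$ fraction of $[2^{2b}]$. A heuristic scheme for any of these problems would therefore factor most RSA moduli.

Theorem~\ref{thm:equiv} allows the hard instances to be a small, inverse polynomial fraction. For suitable costs, almost all instances are hard. Here we need the usual cryptographic factoring assumption, extended to primes of unequal lengths.

\medskip\noindent\textbf{Assumption F.}
\emph{No classical randomized polynomial-time algorithm factors the product of two independent uniformly random primes of $b$ and $b'$ bits with probability at least $b^{-O(1)}$ for infinitely many pairs $(b,b')$ with $b\leq b'\leq b^8$.}

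\begin{theorem}\label{thm:sep}
Let module $0$ contain components $1$ and $2$, with setup costs
\[
K_0=1,\qquad K_1=4^n,\qquad K_2=\lceil n^{1/4}\rceil-1,
\]
and let $(f_1,f_2)$ be uniform on $[2^n]^2$. A quantum polynomial-time algorithm finds an optimal schedule with probability $1-o(1)$. Under Assumption~F, every classical randomized polynomial-time algorithm does so with probability $o(1)$.
\end{theorem}

The closest earlier work is~\cite{ST23}, together with the paper~\cite{ST22} that introduced integer-factorization hardness for the joint replenishment problem. NP-hardness results for joint replenishment appear in~\cite{CY} and, under randomized reductions, in~\cite{ST22}. All of these are worst-case lower bounds. Finding a large common divisor of integers close to given ones is the approximate common divisor problem, for which Howgrave-Graham~\cite{HG} gave lattice algorithms in certain parameter ranges. We do not solve that problem. We show that random instances rarely require it. The short list in Theorem~\ref{thm:list} resembles smoothed bounds on Pareto sets~\cite{RT}, where the randomness is in the coefficients of linear objectives.

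Quantum advantages in optimization have been derived from cryptographic assumptions on specially encoded instances~\cite{Pirnay,Szegedy}, and for a number-theoretic objective~\cite{Hadfield}. Decoded quantum interferometry~\cite{DQI} gives an advantage over the known classical algorithms for a polynomial fitting problem. In Theorem~\ref{thm:sep}, the costs depend only on $n$, the cycle limits are uniform, and classical hardness follows from a reduction.

\section{Solving \FCMJ with a factoring oracle}\label{sec:alg}

We first outline the proof of Theorem~\ref{thm:list}. The algorithm keeps a family of partial descriptions of a schedule, called templates. A template groups the components into blocks and fixes the ratios of the cycle times inside each block. Every round removes at least one degree of freedom. After rescaling by known divisors, it either fixes one block close to its limit, or merges several blocks along a good simultaneous rational approximation of their limits. The oracle supplies the divisors.

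Step~1 shows that an optimal schedule either has a block close to its limit or satisfies a Pareto condition in which the costs no longer appear. Step~2 shows that, for most limits, this condition forces a good rational approximation. Step~3 shows that the limits of the new blocks are still random enough to repeat the argument.

All constants in $O(\cdot)$ depend only on $k$, and $P=3^k$. For a vector $H\in\NN^j$, let $\mu(H)=1/(H_1\cdots H_j)$. The \emph{measure} of a set $E$ of vectors is $\mu(E)=\sum_{H\in E}\mu(H)$. Note that $\mu([F])\leq n+1$. With $\tau(M)$ denoting the number of divisors of $M$, we use the standard bound
\begin{equation}\label{eq:tau}
\sum_{M\leq X}\frac{\tau(M)^j}{M}\leq(1+\ln X)^{2^j}\qquad(j=0,1,2,\dots).
\end{equation}
We also use that, for $d,z\in\NN$,
\begin{equation}\label{eq:floor}
\mu\bigl(\{h\in\NN:\lfloor h/d\rfloor=z\}\bigr)\leq d\cdot\frac1{dz}=\frac1z .
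\end{equation}

\subsection{Templates and moves}

A \emph{template} $\TT$ consists of multipliers $a_1,\dots,a_k\in\NN$ and a partition of $[k]$ into one \emph{frozen} block, possibly empty, and any number of nonempty \emph{active} blocks. A schedule $q$ \emph{follows} $\TT$ if $q_c=a_c$ on the frozen block and every active block $B$ has a \emph{base period} $g_B\in\NN$ with $q_c=a_cg_B$ for all $c\in B$. The \emph{limit} of an active block is
\[
h_B=\min_{c\in B}\lfloor f_c/a_c\rfloor .
\]
The template is \emph{valid} if $a\leq f$. Its limits then lie in $[F]$, and a schedule that follows it is feasible exactly when $g_B\leq h_B$ for all active $B$. A template followed by a feasible schedule is valid.

For $2\leq j\leq k$ and $N,H\in\NN^j$, define
\[
\Phi(N,H)=N_1\prod_{i=2}^j\frac{\abs{N_iH_i-N_1H_1}+N_i}{H_i}.
\]
We call $N$ a \emph{$Q$-alignment} of $H$ if $N\in[F^k]^j$, $\Phi(N,H)\leq Q$, and $N_iH_i\geq N_1H_1$ for all $i$.

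There are three moves on templates. The last two depend on a parameter $Q$. To \emph{multiply} a block by $d$ means to multiply all its multipliers by $d$, which changes its limit from $h_B$ to $\lfloor h_B/d\rfloor$.

\begin{description}
\item[Scale.] Multiply each active block $B$ by a divisor $d_B$ of $\lcm(a_1,\dots,a_k)$.
\item[Freeze.] Choose an active block $B$ and an integer $M\geq1$ with $0\leq h_B-M\leq Q$. Multiply $B$ by $M$ and add it to the frozen block. The \emph{label} of the move is $M$.
\item[Merge.] Choose a sequence of $j\geq2$ distinct active blocks, with limits $H_1,\dots,H_j$, and a $Q$-alignment $N$ of $H$. Multiply the $i$th block by $\lcm(N)/N_i$, and unite the $j$ blocks into one active block. The \emph{labels} of the move are $N_1,\dots,N_j$.
\end{description}

We only carry out moves that produce valid templates. Since $N_1H_1$ is the smallest of the products $N_iH_i$, the limit of a merged block is $\lfloor H_1/d\rfloor$ with $d=\lcm(N)/N_1$.

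The following lemma shows that there are few alignments on average.

\begin{lemma}\label{lem:count}
Let $Q>0$ be real. For fixed $N\in\NN^j$ and $H_1\in[F]$, the set of $(H_2,\dots,H_j)\in[F]^{j-1}$ with $\Phi(N,H)\leq Q$ has measure at most $Q(2n+2)^{j-1}\mu(N)$. Consequently,
\begin{equation}\label{eq:count}
\sum_{H\in[F]^j}\mu(H)\,\bigl|\{N\in[F^k]^j:\Phi(N,H)\leq Q\}\bigr|\leq Q\,n^{O(1)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi_i=N_1H_1/N_i$. The inequality $\Phi(N,H)\leq Q$ can be rewritten as
\[
\frac1{H_2\cdots H_j}\leq Q\,\mu(N)\prod_{i=2}^j\frac1{1+\abs{H_i-\xi_i}}.
\]
The sum of $1/(1+\abs{H_i-\xi_i})$ over the $H_i\in[F]$ on either side of $\xi_i$ is at most $\mu([F])\leq n+1$. This proves the first claim. For~\eqref{eq:count}, multiply by $1/H_1$ and sum over $H_1$ and $N$.
\end{proof}

\subsection{Step 1: eliminating the costs}

An optimal schedule $q^*$ is \emph{maximal} if no other optimal schedule $q$ satisfies $q\geq q^*$. Every instance has one. Doubling a cycle time can only shrink the sets $S_t$, so a maximal optimal schedule satisfies
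\begin{equation}\label{eq:half}
q_c^*>f_c/2\qquad\text{for all }c.
\end{equation}

For $x,H\in\NN^j$ with $x\leq H$, define
\[
\ell(x)=\lcm(x),\qquad N_i(x)=\frac{\ell(x)}{x_i},\qquad
e_i(x)=N_i(x)(H_i-x_i)=N_i(x)H_i-\ell(x).
\]
Thus $e_i(x)$ is the time that block $i$ gives up during one common cycle by using $x_i$ in place of $H_i$. We call $x$ \emph{$R$-efficient} for $H$ if
\begin{enumerate}
\item[(E1)] $H_i/2<x_i<H_i$ for all $i$;
\item[(E2)] $e_i(x)\leq R\min\{H_1,\dots,H_j\}$ for all $i$;
\item[(E3)] no $y\in\NN^j$ with $y\leq H$ satisfies both $\ell(y)<\ell(x)/P$ and $e_i(y)\leq e_i(x)/P$ for all $i$.
\end{enumerate}

\begin{lemma}\label{lem:structure}
Let $R\geq4Pf_{\max}/f_{\min}$, where $f_{\max}$ and $f_{\min}$ are the largest and smallest cycle limits. Let $q^*$ be a maximal optimal schedule for some cost function, and suppose that it follows a template with at least one active block. Then some scaling move gives a template that $q^*$ follows and in which one of the following holds.
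\begin{enumerate}
\item[(a)] The base period of some active block is within $R$ of its limit.
\item[(b)] There are $j\geq2$ active blocks whose vector of base periods is $R$-efficient for their vector of limits.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the saving on a set $S$ of components by
\[
\sigma(S)=\sum_BK(S\cap B)-K(S),
\]
where the sum includes the frozen block. It vanishes if $S$ lies in one block. For $c\in S\cap B$, the difference $\sigma(S)-\sigma(S\setminus\{c\})$ is the marginal cost of $c$ in $S\cap B$ minus its marginal cost in $S$. Submodularity and monotonicity give
\begin{equation}\label{eq:marginal}
0\leq\sigma(S)-\sigma(S\setminus\{c\})\leq K(\{c\}).
\end{equation}
In particular, $\sigma$ is nonnegative and monotone.

Let $\Sigma(q)$ be the long-run average of $\sigma(S_t(q))$. A schedule that follows the template has cost rate
\begin{equation}\label{eq:decomp}
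U(q)=W_0+\sum_{B\text{ active}}\frac{W_B}{g_B}-\Sigma(q).
\end{equation}
Here $W_0$ is the cost rate of the frozen block alone, and $W_B$ is the cost rate of $B$ alone at base period $1$. By monotonicity, $W_B\geq K(\{c\})/a_c$ for $c\in B$. The periods $t$ with $S\subseteq S_t(q)$ have density $1/\lcm(q_S)$, so for every $S$,
\begin{equation}\label{eq:sandwich}
\frac{\sigma(S)}{\lcm(q_S)}\leq\Sigma(q)\leq\sum_{S'\subseteq[k]}\frac{\sigma(S')}{\lcm(q_{S'})}.
\end{equation}
If $\sigma$ is identically zero, then~\eqref{eq:decomp} and maximality force every base period of $q^*$ to equal its limit. In that case (a) holds after scaling by $1$. From now on, assume that $\sigma$ is not identically zero.

\smallskip\noindent\emph{A dominant set.}
Choose $S$ to maximize $2^{-\abs S}\sigma(S)/\lcm(q^*_S)$, and put $s=\sigma(S)>0$. Since $\sum_{S'}2^{\abs{S'}}=P$, inequality~\eqref{eq:sandwich} gives
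\begin{equation}\label{eq:dominant}
\Sigma(q^*)\leq Ps/\lcm(q^*_S).
\end{equation}
For $c\in S$, removing $c$ does not increase the least common multiple, so the choice of $S$ implies $\sigma(S\setminus\{c\})\leq s/2$. By~\eqref{eq:marginal},
\begin{equation}\label{eq:heavy}
K(\{c\})\geq s/2\qquad\text{for all }c\in S.
\end{equation}

\smallskip\noindent\emph{The scaling.}
The set $S$ meets at least two blocks. Let $B_1,\dots,B_j$ be the active ones among them, so that $j\geq1$, and let $g_1,\dots,g_j$ be their base periods in $q^*$. Define
\[
m=\lcm(a_S),\qquad m_i=\lcm(a_{S\cap B_i}),\qquad d_i=\gcd(g_i,m/m_i).
\]
Scale $B_i$ by $d_i$ and all other active blocks by $1$. The schedule $q^*$ follows the new template, with base periods $x_i=g_i/d_i$. Let $H_i$ be the new limit of $B_i$, and let $W_i$ be its coefficient in~\eqref{eq:decomp} for the new template. We have $\lcm(m,m_ig_i)=m_i\lcm(m/m_i,g_i)=mx_i$, and therefore
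\[
\lcm(q^*_S)=\lcm(m,m_1g_1,\dots,m_jg_j)=m\,\ell(x).
\]

For $y\leq H$, let $q(y)$ be the feasible schedule obtained from $q^*$ by replacing the base periods $x$ with $y$. Since $m_id_i$ divides $m$, the number $\lcm(q(y)_S)$ divides $m\,\ell(y)$. Put $\pi(y)=m\sum_iW_ie_i(y)/H_i$, so that
\[
\sum_{i=1}^j\Bigl(\frac{W_i}{y_i}-\frac{W_i}{H_i}\Bigr)=\frac{\pi(y)}{m\,\ell(y)}.
\]
Now use $U(q^*)\leq U(q(y))$. Bounding $\Sigma(q^*)$ by~\eqref{eq:dominant} and $\Sigma(q(y))$ by~\eqref{eq:sandwich}, we obtain
\begin{equation}\label{eq:key}
\frac{Ps-\pi(x)}{\ell(x)}\geq\frac{s-\pi(y)}{\ell(y)}\qquad\text{for all }y\leq H.
\end{equation}

\smallskip\noindent\emph{The two cases.}
Taking $y=H$ in~\eqref{eq:key} shows that $\pi(x)<Ps$. If $e_i(y)\leq e_i(x)/P$ for all $i$, then the right side of~\eqref{eq:key} is at least $(Ps-\pi(x))/(P\ell(y))$, and so $\ell(y)\geq\ell(x)/P$. This is (E3).

For $c\in S\cap B_i$, inequality~\eqref{eq:heavy} gives $W_i/H_i\geq K(\{c\})/(a_cd_iH_i)\geq s/(2f_c)$. Together with $\pi(x)<Ps$, this yields
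\begin{equation}\label{eq:loss}
e_i(x)<2Pf_{\max}/m\qquad\text{for all }i.
\end{equation}
If $S$ contains a frozen component $c$, then $m\geq a_c=q_c^*>f_{\min}/2$ by~\eqref{eq:half}. Hence $H_1-x_1\leq e_1(x)<R$, and (a) holds.

Otherwise $j\geq2$. For any $i'$ and any $c\in S\cap B_{i'}$, we have $mH_{i'}\geq a_cd_{i'}x_{i'}=q^*_c>f_{\min}/2$. So~\eqref{eq:loss} implies (E2). Finally, \eqref{eq:half} gives $x_i>H_i/2$. If $x_i=H_i$ for some $i$, then (a) holds. If not, then (E1) holds, and with it (b).
\end{proof}

\subsection{Step 2: efficient vectors are alignments}

The next lemma is the core of the proof. If an efficient vector were a poor rational approximation, the geometry of numbers would give an approximation with a much shorter common cycle. The difficulty is that this shorter cycle must be rounded to make all base periods integers. We show that the rounding loss is small outside a set of limits of small measure.

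For positive integers $R$ and $1/\eps$, define
\begin{equation}\label{eq:Q}
\beta=2^{-k}\eps,\qquad C=k\beta^{-k},\qquad\Gamma=6CPR,\qquad Q=2^k\Gamma^{k^2+2}.
\end{equation}
Note that $\Gamma\geq1/\eps$, that $Q\geq R$, and that $Q$ is polynomial in $R/\eps$.

\begin{lemma}\label{lem:core}
For $2\leq j\leq k$, there is a set $E_j\subseteq[F]^j$ with $\mu(E_j)\leq\eps n^{O(1)}$ that has the following property. If $H\in[F]^j\setminus E_j$, the vector $x$ is $R$-efficient for $H$, and $e_1(x)=\min_ie_i(x)$, then $N(x)$ is a $Q$-alignment of $H$.
\end{lemma}

\begin{proof}
Let $E'$ be the set of $H\in[F]^j$ that can be written as $H=x+r$ with $x,r\in[F]^j$ and
\[
\ell(x)\prod_{i=1}^j\frac{r_i}{H_i}\leq\eps .
\]
This inequality says that $\mu(H)\leq\eps\mu(r)/\ell(x)$. At most $\tau(M)^j$ vectors $x$ have $\ell(x)=M$. Summing over $x$ and $r$ and using~\eqref{eq:tau}, we get $\mu(E')\leq\eps n^{O(1)}$. Let $E''$ be the set of $H\in[F]^j$ for which $\Phi(u,H)\leq\eps$ for some $u\in[F^k]^j$. By~\eqref{eq:count}, $\mu(E'')\leq\eps n^{O(1)}$. We take $E_j=E'\cup E''$.

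Let $H$ and $x$ be as in the statement, and write $\ell$, $N_i$, $e_i$ for the quantities attached to $x$. We have $N_i\leq\ell\leq F^k$ and $0\leq N_iH_i-N_1H_1=e_i-e_1\leq e_i$. Also, $N_i\leq e_i$ because $x_i<H_i$. Hence
\[
\Phi(N,H)\leq2^kV,\qquad\text{where}\quad V=N_1\prod_{i=2}^j\frac{e_i}{H_i}.
\]
It suffices to show that $V\geq\Gamma^{k^2+2}$ contradicts (E3), so assume this inequality. Since $H\notin E'$, $H_i-x_i=e_i/N_i$ and $\ell\leq N_1H_1$, we have
\begin{equation}\label{eq:prodN}
N_1\cdots N_j<\frac{\ell}{\eps}\prod_{i=1}^j\frac{e_i}{H_i}\leq\frac{Ve_1}{\eps}\leq\Gamma Ve_1 .
\end{equation}

\smallskip\noindent\emph{A lattice without short vectors.}
Put $D_i=e_i/\Gamma$ and $\theta=\Gamma^{j-1}/V$, so that $\theta\leq\Gamma^{-2}$. Put $Y=\theta N_1=\prod_{i\geq2}(H_i/D_i)$. The vectors
\[
\Bigl(\frac{u_1}{Y},\ \frac{u_2H_2-u_1H_1}{D_2},\ \dots,\ \frac{u_jH_j-u_1H_1}{D_j}\Bigr),\qquad u\in\mathbb Z^j,
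\]
form a lattice of determinant $1$. We claim that all its nonzero vectors have maximum norm greater than $\beta$.

Suppose that some $u\neq0$, with $u_1\geq0$, gives a vector of norm at most $\beta$. By (E2),
\[
\abs{u_iH_i-u_1H_1}\leq D_i\leq\tfrac12\min\{H_1,\dots,H_j\}.
\]
If $u_1=0$, this forces $u=0$. So $u_1\geq1$, and then
\[
0<u_iH_i\leq2u_1H_1\leq2\theta N_1H_1\leq2\theta N_iH_i .
\]
It follows that $1\leq u_i\leq N_i/\Gamma\leq D_i$. Thus $u\in[F^k]^j$ and $\Phi(u,H)\leq\beta Y\prod_{i\geq2}(2D_i/H_i)\leq\eps$. This contradicts $H\notin E''$ and proves the claim.

\smallskip\noindent\emph{A shorter common cycle.}
By Minkowski's second theorem~\cite{Cassels}, the successive minima of a lattice of determinant $1$, taken in the maximum norm, have product at most $1$. Our lattice therefore contains $j$ linearly independent vectors of norm at most $\beta^{1-j}$. Rounding coordinates with respect to these vectors shows that every point of $\mathbb R^j$ is within distance $C$ of the lattice. Applied to the point $(2C,\dots,2C)$, this gives $u\in\mathbb Z^j$ with
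\begin{equation}\label{eq:u}
0<u_1\leq3C\theta N_1,\qquad 0\leq u_iH_i-u_1H_1\leq3CD_i=\frac{e_i}{2PR}\quad\text{for all }i.
\end{equation}
All $u_i$ are positive. By (E2), $u_iH_i\leq2u_1H_1\leq6C\theta N_iH_i$, so $u_i\leq\Gamma^jN_i/V$. Let $\nu=u_1\cdots u_j$. From~\eqref{eq:prodN} and $j\geq2$,
\begin{equation}\label{eq:nu}
\nu\leq\frac{\Gamma^{j^2}}{V^j}\cdot\Gamma Ve_1\leq\frac{\Gamma^{k^2+1}}{V}\,e_1\leq\frac{e_1}{\Gamma}.
\end{equation}

\smallskip\noindent\emph{Rounding.}
Let $\ell'$ be the largest multiple of $\nu$ that is at most $u_1H_1$. It is positive, since $\nu\leq H_1$ by~\eqref{eq:nu} and (E2). Define $y_i=\ell'/u_i$. These are positive integers, $y\leq H$ by~\eqref{eq:u}, and $\ell(y)$ divides $\ell'$. Using~\eqref{eq:u}, \eqref{eq:nu} and $e_1\leq e_i$, we find
\[
e_i(y)\leq u_i(H_i-y_i)=u_iH_i-\ell'\leq\frac{e_i}{2PR}+\nu\leq\frac{e_i}{P}.
\]
Moreover, $N_1H_1<2\ell$ by (E1), so $\ell(y)\leq u_1H_1\leq3C\theta N_1H_1<6C\theta\ell<\ell/P$. This contradicts (E3).
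\end{proof}

\subsection{Step 3: the limits stay random}

Let $\FF$ be a family of valid templates that depends on the random vector $f$. The \emph{weight} $w(\TT)$ of a template $\TT$ is the least number such that
\[
\Pr[\,\TT\in\FF\text{ and the limit vector of $\TT$ is }h\,]\leq w(\TT)\,\mu(h)\qquad\text{for all }h.
\]
If $\TT$ has no active block, then $h$ is the empty vector and $\mu(h)=1$. The \emph{load} of $\FF$ is $\sum_\TT w(\TT)$. A family of load at most $A$ has expected size at most $A(n+1)^k$.

\begin{lemma}\label{lem:load}
Let $\FF$ have load at most $A$, where $A\geq1$, and let $Q\in\NN$.
\begin{enumerate}
\item[(a)] If $\tau(\lcm(a_1,\dots,a_k))\leq Z$ for every template that can occur in $\FF$, then the family obtained by all scaling moves has load at most $AZ^k$.
\item[(b)] The family obtained by all freezing and merging moves has load at most $AQn^{O(1)}$. Any given integer $M$ is a label of one of these moves with probability at most $AQn^{O(1)}/M$.
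\item[(c)] All freezing and merging moves can be listed in expected time $A(nQ)^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $\TT$ and the factors $d_B$. By~\eqref{eq:floor}, the probability that $\TT\in\FF$ and the scaled template has limit vector $h'$ is at most $w(\TT)\mu(h')$. There are at most $Z^k$ choices of factors, and they depend only on $\TT$. A union bound proves the claim.

(b) Fix $\TT$, the blocks involved in a move, and the vector $L$ of its labels. These data determine the new template. We claim that the probability that $\TT\in\FF$, the move is carried out, and the new limit vector is $h'$, is at most
\begin{equation}\label{eq:move}
Q\,n^{O(1)}\,w(\TT)\,\mu(L)\,\mu(h').
\end{equation}
The limits of the blocks not involved are determined by $h'$. For a freezing move with label $M$, the old limit of the block lies in $\{M,\dots,M+Q\}$, a set of measure at most $(Q+1)/M$. For a merging move with labels $N$ and new limit $z$, the old limit $H_1$ lies in a set of measure at most $1/z$, by~\eqref{eq:floor}. For each such $H_1$, the possible $(H_2,\dots,H_j)$ have measure at most $Qn^{O(1)}\mu(N)$, by Lemma~\ref{lem:count}. This proves~\eqref{eq:move}.

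There are $O(1)$ choices of blocks, and all labels lie in $[F^k]$. Summing the coefficient of $\mu(h')$ in~\eqref{eq:move} over $\TT$, the blocks and $L$ bounds the load. Fixing one entry of $L$ to be $M$, and summing~\eqref{eq:move} over everything else including $h'$, gives the second claim.

(c) A template has at most $k(Q+1)$ freezing moves. To list the $Q$-alignments of a vector $H$, consider all powers of two $X_1,\dots,X_j$ between $1$ and $4F^{k+1}$ with $X_1\prod_{i\geq2}(X_i/H_i)\leq2^kQ$. There are $n^{O(1)}$ choices. For each one, list the points $N\in[F^k]^j$ that satisfy the linear constraints
\[
N_1\leq X_1,\qquad 0\leq N_iH_i-N_1H_1\leq X_i-N_i\quad(i\geq2).
\]
Every $Q$-alignment appears for some choice, and every point that appears is a $2^kQ$-alignment. Integer programming in fixed dimension takes polynomial time~\cite{Lenstra}; its use for simultaneous approximation goes back to Lagarias~\cite{Lagarias}. By repeatedly bisecting the box $[F^k]^j$ and testing feasibility, we list the points for one choice in time $n^{O(1)}$ times one plus their number. By~\eqref{eq:count} and the definition of the load, the expected total number of points over all of $\FF$ is at most $AQn^{O(1)}$.
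\end{proof}

\subsection{Finalizing the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We may assume that $1/\delta$ is an integer. Put $R=4Pk/\delta$, and let $c_0$ be a sufficiently large integer that depends only on $k$. Start with one template, in which all multipliers are $1$ and every component is an active block. Its limit vector is $f$, so this family has load $1$. Set $A=Z=1$ and repeat the following round $k$ times.
\begin{enumerate}
\item Put $A'=AZ^k$ and $\eps=\delta/(A'n^{c_0})$. Define $Q$ by~\eqref{eq:Q}, and put $T=Q/\eps$.
\item Replace the family by the results of all scaling moves.
\item Replace the family by the results of all freezing and merging moves. Factor the labels with the oracle, and skip every move that has a label with more than $T$ divisors.
\item For each template without active blocks, output its vector of multipliers as a schedule and remove the template.
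\item Replace $A$ by $A'Qn^{c_0}$ and $Z$ by $Z^2T^k$.
\end{enumerate}

At the start of each round, the load is at most $A$ and every template satisfies $\tau(\lcm(a_1,\dots,a_k))\leq Z$. The first invariant follows from Lemma~\ref{lem:load}. For the second, the new least common multiple divides the square of the old one times the product of the labels, and $\tau(MM')\leq\tau(M)\tau(M')$. The same divisibility shows that every prime factor of a multiplier divides an earlier label, so the scaling moves can be listed.

There are $k$ rounds, so all parameters are polynomial in $n/\delta$. By Lemma~\ref{lem:load}, the expected running time is at most a fixed polynomial in $n/\delta$. We stop the algorithm after $1/\delta$ times this many steps, and we always add the schedule $f$ to the list.

Consider the following bad events.
\begin{itemize}
\item The algorithm is stopped. By Markov's inequality, this has probability at most $\delta$.
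\item Some cycle limit is at most $\delta F/k$. This has probability at most $\delta$.
\item In a given round, some scaled template has a sequence of $j\geq2$ distinct active blocks whose limit vector lies in the set $E_j$ of Lemma~\ref{lem:core}. The scaled family has load at most $A'$, so this has probability at most $A'\eps n^{O(1)}\leq\delta$.
\item In a given round, a move is skipped. By Lemma~\ref{lem:load}(b) and~\eqref{eq:tau}, this has probability at most $A'Qn^{O(1)}\sum_{M\leq F^k}\tau(M)/(TM)\leq\delta$.
\end{itemize}
These events depend only on $f$, and their total probability is at most $(2k+2)\delta$. Suppose that none occurs. Then $R\geq4Pf_{\max}/f_{\min}$.

Let $q^*$ be a maximal optimal schedule for any cost function. It follows the initial template. Suppose that, at the start of a round, it follows a template of the family that has an active block. Take the scaling from Lemma~\ref{lem:structure}. In case (a), since $R\leq Q$, a freezing move fixes the block at its base period in $q^*$. In case (b), order the blocks so that $e_1(x)$ is smallest. By Lemma~\ref{lem:core}, $N=N(x)$ is a $Q$-alignment. Since $\lcm(N)$ divides $\ell(x)$ and
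\[
x_i=\frac{\lcm(N)}{N_i}\cdot\frac{\ell(x)}{\lcm(N)},
\]
the schedule $q^*$ follows the merged template. In both cases the number of active blocks drops, so $q^*$ is output within $k$ rounds. Replacing $\delta$ by $\delta/(2k+2)$ completes the proof.
\end{proof}

We record one more consequence of Lemma~\ref{lem:load}(b). The algorithm only submits integers $M\leq F^k$ to the oracle, and
\begin{equation}\label{eq:queries}
\Pr[\,M\text{ is submitted}\,]\leq\frac{(n/\delta)^{O(1)}}{M}\qquad\text{for every }M.
\end{equation}

\section{Average-case hardness of \FCMJ}\label{sec:hard}

Following~\cite{ST23}, we make one component so expensive that its cycle time equals its limit, and we read off a divisor from the other cycle time. The new issue is that we no longer control the second limit. Step~1 shows that a random second limit reveals a divisor with constant probability, which gives Theorem~\ref{thm:equiv}. Step~2 shows that, for a suitable cost, the optimum almost always separates two large prime factors.

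Let one module with $K_0=1$ contain two components with $K_1=4^n$ and $K_2=\kappa-1$, where $\kappa\geq1$. The problem is
\begin{equation}\label{eq:two}
\min\Bigl\{\frac{1+4^n}{q_1}+\frac{\kappa}{q_2}-\frac1{\lcm(q_1,q_2)}\ :\ q_1\in[f_1],\ q_2\in[f_2]\Bigr\}.
\end{equation}
If $q_1<f_1$, raising $q_1$ to $f_1$ lowers the first term by more than $1$ and changes the last term by less than $1$. So every optimum has $q_1=f_1$. Writing $M=f_1$, the cycle time $q_2$ minimizes
\begin{equation}\label{eq:v}
v(q)=\Bigl(1-\frac{\gcd(M,q)}{\kappa M}\Bigr)\frac{f_2}{q}\qquad\text{over }q\in[f_2].
\end{equation}

\subsection{Step 1: the equivalence}

\begin{lemma}\label{lem:split}
Let $\kappa=1$, and let $M\geq16$ be composite with $F/2<M\leq F$. For at least $F/16$ values $f_2\in[F]$, every minimizer $q$ of~\eqref{eq:v} satisfies $1<\gcd(M,q)<M$.
\end{lemma}

\begin{proof}
Let $d\leq\sqrt M$ be the least prime factor of $M$. Consider the values $f_2\in[M/2,M)$ whose remainder $r$ modulo $d$ is at most $(d-1)/2$. At least half of any $d$ consecutive integers have such a remainder. So there are at least $(M/2-d)/2\geq M/8\geq F/16$ such values.

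For each of them, $r(M-1)<(d-1)f_2$, which gives
\[
v(f_2-r)\leq\Bigl(1-\frac dM\Bigr)\frac{f_2}{f_2-r}<1-\frac1M .
\]
Every feasible $q$ coprime to $M$ has $v(q)\geq1-1/M$, so it is not optimal. Finally, $\gcd(M,q)\leq f_2<M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
In this proof, the length of $M$ is the integer $b$ with $2^{b-1}<M\leq2^b$. Integers below $16$ are factored directly.

\emph{From (i) to (ii).} Run the algorithm of Theorem~\ref{thm:list} with error $\delta/2$ and return the cheapest schedule on the list. Answer each new query $M$ by running the factoring scheme with the length of $M$ and error $\delta'$. Let $\eta(M)$ be the probability that this call fails. The sum of $\eta(M)/M$ over all $M$ of one length is at most $2\delta'$. The run agrees with the run that uses a perfect oracle until a call fails. By~\eqref{eq:queries}, this happens with probability at most
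\[
(n/\delta)^{O(1)}\sum_{M\leq F^k}\frac{\eta(M)}{M}\leq(n/\delta)^{O(1)}\cdot2kn\delta' .
\]
An inverse polynomial choice of $\delta'$ makes this at most $\delta/2$.

\emph{From (ii) to (iii).} Add $k-2$ components that have random cycle limits and do not affect the cost.

\emph{From (iii) to (i).} To split a composite $M$ of length $b$, draw $f_2$ uniformly from $[2^b]$. Run the scheme with error $\delta'$ on~\eqref{eq:two}, with $b$ in place of $n$, $\kappa=1$ and $f_1=M$. Then compute $\gcd(M,q_2)$. Call $M$ \emph{bad} if the scheme fails on this random instance with probability greater than $1/32$. If $M$ is not bad, one trial splits it with probability at least $1/32$, by Lemma~\ref{lem:split}.

At most $32\delta'2^b$ integers of length $b$ are bad, so their reciprocals sum to at most $64\delta'$. A uniform element of $[2^n]$ is divisible by $M$ with probability at most $1/M$. It therefore has a bad divisor with probability at most $64n\delta'$. Take $\delta'=\delta/(128n)$. If no divisor is bad, recursive splitting and primality testing~\cite{AKS} give the prime factorization after at most $n$ splits. With $O(\log(n/\delta))$ trials per split, all splits succeed with probability at least $1-\delta/2$.
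\end{proof}

\subsection{Step 2: the optimum separates large primes}

From now on, $\kappa=\lceil n^{1/4}\rceil$, and $\{\cdot\}$ denotes the fractional part. Put
\[
y_0=2^{n^{1/8}},\qquad y_1=2^{n^{7/8}},\qquad y_2=2^{n^{8/9}},\qquad s=\lceil\tfrac12\log_2n\rceil .
\]
For large $n$, we have $2y_1^s<y_2$ and $s<0.73\ln n$.

\begin{lemma}\label{lem:primes}
With probability $1-o(1)$ over $(M,f_2)\in[F]^2$, the following holds. For every minimizer $q$ of~\eqref{eq:v}, there are primes $p,p'$ dividing $M$ with $y_0<p<p'$, $p\nmid q$ and $p'\mid q$.
\end{lemma}

\begin{proof}
Let $\alpha=f_2/M$, let $q$ be a minimizer, and let $a=M/\gcd(M,q)$. Since $q$ is a multiple of $M/a$, we have $q\leq(M/a)\lfloor a\alpha\rfloor=f_2(1-\{a\alpha\}/(a\alpha))$. On the other hand, $v(q)\leq v(f_2)<1$ gives $q>f_2(1-1/(a\kappa))$. Therefore
\begin{equation}\label{eq:nec}
\{a\alpha\}<\alpha/\kappa .
\end{equation}
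Next, suppose that a divisor $a_0$ of $M$ has $\{a_0\alpha\}\leq\alpha/(2\kappa)$. Then $q_0=(M/a_0)\lfloor a_0\alpha\rfloor$ is feasible, and
\[
1-\frac1{a\kappa}\leq v(q)\leq v(q_0)\leq\frac{1-1/(a_0\kappa)}{1-1/(2a_0\kappa)}\leq1-\frac1{2a_0\kappa}.
\]
Hence
\begin{equation}\label{eq:suf}
a\leq2a_0\qquad\text{whenever $a_0\mid M$ and $\{a_0\alpha\}\leq\alpha/(2\kappa)$.}
\end{equation}

We show that each of the following events has probability $1-o(1)$.
\begin{enumerate}
\item[(A)] Both $M$ and $f_2$ are at least $F/\ln n$, so that $1/\ln n\leq\alpha\leq\ln n$.
\item[(B)] $M$ has at least $s$ distinct prime factors in $(y_0,y_1]$ and a prime factor $p'>y_2$. It is not divisible by the square of a prime greater than $y_0$.
\item[(C)] Every divisor $u$ of $M$ with no prime factor above $y_0$ has $\{u\alpha\}\geq(\ln n)/\kappa$.
\item[(D)] Some divisor $a_0\leq y_1^s$ of $M$ has $\{a_0\alpha\}\leq1/(2\kappa\ln n)$.
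\end{enumerate}

This is clear for (A). For (B) we use Tur\'an's second-moment argument and the estimates of Mertens (see~\cite[Ch.~22]{HW}). For any set of primes up to $F^{1/4}$, the number of them that divide $M$ has mean $\sum1/p+o(1)$ and variance at most $\sum1/p+o(1)$. The sum $\sum 1/p$ is $\frac34\ln n+O(1)$ over $(y_0,y_1]$ and $\frac19\ln n+O(1)$ over $(y_2,F^{1/4}]$. Chebyshev's inequality gives the required prime factors. The square of a prime greater than $y_0$ divides $M$ with probability $O(1/y_0)$.

For (C) and (D), note that $f_2$ lies in any given residue class modulo $d\leq F$ with probability at most $2/d$. Fix $M$ satisfying (B), and let $u$ be a divisor as in (C). Then $d=M/u>y_2$ and $\{u\alpha\}=(f_2\bmod d)/d$. So $u$ violates (C) with probability $O((\ln n)/\kappa)$. The expected number of such divisors of a random $M$ is at most $\prod_{p\leq y_0}(1-1/p)^{-1}=O(n^{1/8})$. Hence (C) fails with probability $o(1)+O(n^{-1/8}\ln n)$.

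For (D), fix $M\geq F/\ln n$ satisfying (B), and choose $s$ of its prime factors in $(y_0,y_1]$. Their subsets give $J=2^s\geq\sqrt n$ products. Put $\lambda=1/(4\kappa\ln n)$, let $\xi$ be uniform on $[0,1)$, and let $X$ count the products $a_0$ with $\{a_0\xi\}\in[\lambda,2\lambda)$. The mean of $X$ is $J\lambda$, which tends to infinity.

Two distinct products can be written as $gu$ and $gu'$, where $\gcd(u,u')=1$ and $u>y_0$. Given $\{gu\xi\}$, the value $\{gu'\xi\}$ is uniform on $u$ equally spaced points modulo $1$. It thus lies in $[\lambda,2\lambda)$ with conditional probability at most $\lambda+1/y_0$. The variance of $X$ is therefore at most $J\lambda+J^2\lambda/y_0$, and
\[
\Pr[X=0]\leq\frac1{J\lambda}+\frac1{\lambda y_0}=o(1).
\]
The integer $t=\lfloor M\xi\rfloor$ is uniform modulo $M$, and $0\leq a_0\xi-a_0t/M<y_1^s/M<\lambda$ for large $n$. So, for all but an $o(1)$ fraction of the residues $t$, some product has $\{a_0t/M\}\leq2\lambda$. Passing from $t$ to $f_2\bmod M$ at most doubles the failure probability. This proves the claim for (D).

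Suppose that all four events hold. By (A), (C) and~\eqref{eq:nec}, $a$ has a prime factor $p>y_0$. Since $p^2\nmid M$, this prime does not divide $M/a=\gcd(M,q)$, and so $p\nmid q$. By (A), (D) and~\eqref{eq:suf}, we have $p\leq a\leq2y_1^s<p'$. Hence $p'$ divides $M/a$, and so $p'\mid q$.
\end{proof}

\subsection{Finalizing the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
The quantum algorithm is that of Theorem~\ref{thm:list} with $\delta=1/n$, using Shor's algorithm~\cite{Shor} for the oracle.

Suppose that a classical polynomial-time algorithm succeeds with probability at least a constant $\gamma>0$ for infinitely many $n$. To split an integer $N\leq F$, draw $f_1$ uniformly from the multiples of $N$ in $[F]$ and $f_2$ uniformly from $[F]$. Run the algorithm and return $\gcd(N,q_2)$. Let $\rho_n(N)$ be the probability that this is a non-trivial divisor, and set $\rho_n(N)=0$ for $N>F$.

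A uniform $f_1\in[F]$ is divisible by $pp'$ with probability at most $1/(pp')$. For infinitely many $n$, Lemma~\ref{lem:primes} and a union bound over pairs of primes therefore give
\[
\sum_{y_0<p<p'}\frac{\rho_n(pp')}{pp'}\geq\frac\gamma2 .
\]
Some pair of bit lengths $(b,b')$ with $n^{1/8}<b\leq b'\leq n$ contributes at least $\gamma/(2n^2)$ to this sum. There are at most $2^{b-1}$ primes with $b$ bits, so a uniformly random one equals a given $b$-bit prime $p$ with probability at least $1/p$. The same holds for $b'$. The procedure thus splits the product of random primes of $b$ and $b'$ bits with probability at least $\gamma/(2n^2)\geq\gamma/(2b^{16})$. Since $b'\leq n<b^8$, a factoring algorithm can try every $n\leq(1+\log_2N)^8$ in polynomial time. This contradicts Assumption~F.
\end{proof}

\section{Conclusions}

For a fixed number of components and uniformly random cycle limits, the obstacle identified in~\cite{ST23} is the only one. An algorithm that handles two components in one module, in the sense of a heuristic scheme, can be turned into one that handles every hierarchy of fixed size and every monotone submodular cost.

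These results concern exact optimization, and we claim no practical speedup. In the instances of Theorem~\ref{thm:sep}, the schedule $q=f$ is within a factor $1+4^{-n}$ of optimal. The degree of the polynomial in Theorem~\ref{thm:list} grows with $k$, and the algorithm does not certify that its list contains an optimum. The proof also uses that the cycle limits are within a polynomial factor of each other, through condition (E2). We do not know whether the theorem extends to random limits of very different lengths.

One may ask whether the joint replenishment problems of~\cite{ST22} behave in the same way on average. Our proof rests on inequality~\eqref{eq:key}, in which the price of moving away from a cycle limit is linear in the lost time $e_i$. With holding costs, the price of moving away from the ideal cycle is locally quadratic, and a different argument would be needed.

\end{document}
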